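\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmargin=2cm,vmargin={3cm,3cm}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Sparse observation of the fractional M/M/1 queue:\\ a cube-root law and a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One trajectory of the fractional M/M/1 queue of order $\alpha\in(0,1)$ is recorded at times $t_1<t_2<\cdots$. The gaps $\Delta_n$ are nondecreasing and tend to infinity, and the ratios $t_{n+1}/t_n$ are bounded. We determine exactly when the infinite record identifies the arrival and service rates almost surely. For a stable queue the condition is $\sum t_n^{\alpha-1}\Delta_n^{1-3\alpha}\log(2+\Delta_n)=\infty$. For an overloaded queue it is $\sum t_n^{\alpha-1}\Delta_n^{1-2\alpha}=\infty$, and for a critical queue no condition is needed. The critical gaps are thus $t^{1/3}$ and $t^{1/2}$ up to logarithms, whatever the value of $\alpha$. When the series diverges, the rates are obtained from closed-form statistics. When it converges, a whole line of rates yields mutually absolutely continuous laws, so that no consistent estimator exists.
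\end{abstract}

\section{Introduction}

A stable M/M/1 queue forgets its past exponentially fast. An observer who looks at it only rarely sees nearly independent geometric variables. These reveal the traffic intensity $\lambda/\mu$, but not the arrival rate $\lambda$ or the service rate $\mu$. The rates are lost as soon as the $n$-th gap between observations is much longer than $\log n$.

The fractional M/M/1 queue was introduced by Cahoy, Polito and Phoha \cite{cpp}. They showed that it has the same geometric steady state as the classical queue, so the individual rates are again visible only in the transient behavior. Their estimators require all the inter-event times, whereas the series in their application are recorded monthly and semi-annually. This leads to the question studied here: how rarely can one look at a fractional queue and still learn its rates?

We answer it for deterministic schedules whose gaps increase to infinity and whose consecutive times have bounded ratio. In the stable case the gap at time $t$ may be as long as $t^{1/3}$. In the overloaded case it may be as long as $t^{1/2}$, while the classical overloaded queue tolerates every such schedule. Neither exponent depends on $\alpha\in(0,1)$, and both follow from necessary and sufficient series tests. For any two parameter values, we decide whether the laws of the record are equivalent or singular.

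The exponents have a simple heuristic explanation. The queue is frozen during most gaps of length $\Delta$, and by time $t$ it has been active in about $(t/\Delta)^\alpha$ of them. In a fraction $\Delta^{-\alpha}$ of the active gaps only a few events occur, and these gaps carry the missing information. An overloaded queue may decrease during such a gap, so it is enough that some occur: $(t/\Delta)^\alpha\Delta^{-\alpha}\gtrsim1$. In a stable queue they must be detected against equilibrium noise, which requires $(t/\Delta)^\alpha\Delta^{-2\alpha}\gtrsim1$.

The model and its variants have been developed in \cite{alp,bgs,ac}, and estimation from inter-event times was extended to queues with catastrophes in \cite{sr}. Discrete sampling of classical queues is surveyed in \cite{ant}. Kerger and Kobayashi \cite{kk} estimate $\alpha$ from the flat periods of a sampled time-changed process, provided that the outer process has continuous distributions. The closest results on long gaps known to us concern compound Poisson processes \cite{dh,duval}. In particular, Duval \cite{duval} finds an obstruction to estimation at steps of order $\sqrt T$ for a horizon $T$. There the increments are independent, while our record is not even Markov. Equivalence and singularity in the presence of a hidden renewal process were studied for coin tossing in \cite{hk,lpp}. We know of no earlier criterion of the present kind for a fractional queue.

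Section \ref{s2} describes the random clock between two observations and the quantities that every schedule reveals. Section \ref{s3} treats the overloaded queue, whose simpler estimator prepares for the stable queue in Section \ref{s4}. Section \ref{s5} collects the results and applies them to specific schedules. Two analytic estimates are proved in the Appendix.

\section{Results for the fractional queue observed at discrete times}\label{s2}

Let $N(s)$, $s\ge0$, be the classical M/M/1 queue with rates $\lambda,\mu>0$, a fixed initial state $i_0$ and transition probabilities $P_s(i,j)$. Let $V$ be an independent subordinator with $\E e^{-\xi V(s)}=e^{-s\xi^\alpha}$, $\alpha\in(0,1)$. We call $E(t)=\inf\{s:V(s)>t\}$ the \emph{clock}. The fractional queue is
\[
N^\alpha(t)=N(E(t)),\qquad t\ge0.
\]
This relation is proved for one-dimensional distributions in \cite{cpp}. As in \cite{ac}, we take it as the definition of the process.

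Fix times $0=t_0<t_1<\cdots$ and put $\Delta_n=t_n-t_{n-1}$. We assume throughout that
\begin{equation}\label{S}
\Delta_n\text{ is nondecreasing},\qquad \Delta_n\to\infty,\qquad \sup_{n\ge1}t_{n+1}/t_n<\infty .
\end{equation}
The record is $X=(X_n)_{n\ge0}$, where $X_n=N^\alpha(t_n)$. Its law is $\mathbb P_\vartheta$, where $\vartheta=(\alpha,\lambda,\mu)$. A quantity $\phi(\vartheta)$ is \emph{recoverable} on a set of parameters if a single measurable function $F$ satisfies $F(X)=\phi(\vartheta)$, $\mathbb P_\vartheta$-a.s., for every $\vartheta$ in the set. We write
\[
\rho=\lambda/\mu,\qquad v=\lambda-\mu,\qquad \gamma=(\sqrt\lambda-\sqrt\mu)^2,\qquad \epsilon_n=\Delta_n^{-\alpha}.
\]
Positive constants $c,C$ are nonrandom and may change from line to line.

We first recall the facts that we need. The queue is reversible, so that
\begin{equation}\label{rev}
P_s(i,j)=\rho^{j-i}P_s(j,i)\le\rho^{j-i}.
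\end{equation}
Put $\pi_j=(1-\rho)\rho^j$ if $\rho<1$, and $\pi_j=0$ if $\rho>1$. The spectrum of the generator in $\ell^2(\rho^j)$ lies in $(-\infty,-\gamma]$, apart from the simple eigenvalue $0$ when $\rho<1$ \cite{km}. Applying the semigroup to the indicator of $i$ gives
\begin{equation}\label{gap}
\sum_{j\ge0}\rho^{-j}\bigl(P_s(i,j)-\pi_j\bigr)^2\le\rho^{-i}e^{-2\gamma s},\qquad \rho\ne1.
\end{equation}

The variable $E(t)$ has mean $t^\alpha/\Gamma(1+\alpha)$ and density $t^{-\alpha}M(st^{-\alpha})$, where $M$ is the M-Wright function. This function is positive, bounded and Lipschitz on $[0,\infty)$, and $M(0)=1/\Gamma(1-\alpha)$ (see the Appendix). The density $g_s$ of $V(s)$ and the L\'evy density $\nu$ satisfy
\[
g_s(y)=\alpha sy^{-1-\alpha}M(sy^{-\alpha}),\qquad \int_0^\infty g_s(y)\dd s=\frac{y^{\alpha-1}}{\Gamma(\alpha)},\qquad \nu(y)=\frac{\alpha y^{-1-\alpha}}{\Gamma(1-\alpha)}.
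\]
By the compensation formula \cite[Chapter III]{bertoin}, the triple $\bigl(E(x),V(E(x)-),V(E(x))-x\bigr)$ has density
\begin{equation}\label{fp}
g_s(y)\,\nu(x+b-y),\qquad s>0,\quad 0<y<x,\quad b>0.
\end{equation}

Let $\F_n$ be generated by the clock up to time $t_n$ and by $X_0,\dots,X_n$. Define
\[
L_n=E(t_n)-E(t_{n-1}),\qquad O_n=\{L_n>0\},\qquad p_n=\Pr\{O_n\mid\F_{n-1}\}.
\]
We call the $n$-th gap \emph{active} if $O_n$ occurs. Given the clock, $X$ is a Markov chain with kernels $P_{L_n}$. For $n\ge2$, the time $t_{n-1}$ lies a.s.\ inside a flat stretch of the clock, whose age and residual length are
\[
a_n=t_{n-1}-V(E(t_{n-1})-),\qquad R_n=V(E(t_{n-1}))-t_{n-1}.
\]
Given $\F_{n-1}$, the variable $R_n$ has density proportional to $\nu(a_n+\cdot)$, and after the delay $R_n$ the clock starts afresh. In particular $O_n=\{R_n<\Delta_n\}$ a.s., and $p_n$ is a function of the clock alone.

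We use three standard tools.
\begin{itemize}
\item[(T1)] A square-integrable martingale converges where its predictable variation is finite. Elsewhere it is of smaller order than that variation \cite[VII-2]{neveu}.
\item[(T2)] Let $U_n\ge0$ be adapted and uniformly bounded. Then $\sum U_n$ and $\sum\E(U_n\mid\F_{n-1})$ a.s.\ converge or diverge together, and in case of divergence the ratio of their partial sums tends to one \cite[VII-2]{neveu}. Splitting into residue classes gives the same with $\F_{n-k}$ for fixed $k$. Convergence of the conditional series implies that of $\sum U_n$ even without boundedness.
\item[(T3)] Put $H^2(q,q')=\sum_j(\sqrt{q(j)}-\sqrt{q'(j)})^2$. Let $\mathbb P,\mathbb P'$ be laws of a pair $(\zeta,X)$ with the same marginal for $\zeta$. Suppose that the conditional laws $q_n,q_n'$ of $X_n$ given $(\zeta,X_0,\dots,X_{n-1})$ have the same support. If $\sum H^2(q_n,q_n')<\infty$ $\mathbb P$-a.s., then $\mathbb P\ll\mathbb P'$. This is the Kabanov--Liptser--Shiryaev extension of Kakutani's theorem \cite[VII.6]{shiryaev}.
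\end{itemize}

The first theorem describes the progress of the clock during an active gap. Its last part allows us to reveal which gaps are active, including all future ones.

\begin{theorem}\label{clock}
Let $n\ge2$.
\begin{itemize}
\item[(a)] Given $\F_{n-1}$ and $O_n$, the variable $\epsilon_nL_n$ has a density $\kappa_n\le C$, and
\[
\kappa_n(0)\ge\frac1{\Gamma(1-\alpha)},\qquad \Bigl(1+\frac{\Delta_n}{a_n}\Bigr)^{-2}\le\Gamma(2-\alpha)\kappa_n(0)\le1.
\]
Moreover, uniformly over functions with $|u(s)|\le C_0e^{-c_0s}$ for fixed $c_0,C_0>0$,
\begin{equation}\label{local}
\E\bigl(u(L_n)\one_{O_n}\mid\F_{n-1}\bigr)=p_n\epsilon_n\Bigl(\kappa_n(0)\int_0^\infty u(s)\dd s+o(1)\Bigr),
\end{equation}
where $o(1)$ is bounded by a nonrandom null sequence.
\item[(b)] We have $cp_n\le\epsilon_n\E(L_n\mid\F_{n-1})\le Cp_n$.
\item[(c)] Given $\F_{n-1}$ and the whole sequence $(\one_{O_k})_{k\ge1}$, on $O_n$ the variable $L_n$ has a density bounded by $C\epsilon_n$.
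\end{itemize}
\end{theorem}

\begin{proof}
Let $r$ be the density of $R_n/\Delta_n$ on $(0,1)$ given $\F_{n-1}$ and $O_n$. It is decreasing and $r(0)\ge1$, so
\[
r\ge r(1)/r(0)\ge(1+\Delta_n/a_n)^{-2}.
\]
Since the clock restarts after $R_n$,
\[
\kappa_n(x)=\int_0^1r(y)(1-y)^{-\alpha}M\bigl(x(1-y)^{-\alpha}\bigr)\dd y.
\]
Chebyshev's integral inequality gives $\int_0^1r\phi\le\int_0^1\phi$ for nondecreasing $\phi$. The stated bounds on $\kappa_n$ and $\kappa_n(0)$ follow, and also
\[
|\kappa_n(x)-\kappa_n(0)|\le C\int_0^1(1-y)^{-\alpha}\min\{1,x(1-y)^{-\alpha}\}\dd y .
\]
The right side is bounded and vanishes as $x\to0$, so dominated convergence yields \eqref{local}. Part (b) holds because $\int_0^1r(y)(1-y)^\alpha\dd y$ lies between $1/(1+\alpha)$ and $1$.

For (c), put $a=a_n/\Delta_n$. By \eqref{fp} and scaling, given $\F_{n-1}$, $O_n$ and $R_{n+1}/\Delta_n=b$, the density of $\epsilon_nL_n$ is
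\begin{equation}\label{two}
s\longmapsto\frac{\Gamma(\alpha)\int_0^1g_s(y)\Phi(1-y)\dd y}{\int_0^1y^{\alpha-1}\Phi(1-y)\dd y},\qquad \Phi(x)=\int_0^x\nu(a+u)\nu(b+x-u)\dd u .
\end{equation}
Write $\|\Phi\|=\int_0^1\Phi$. The denominator is at least $\|\Phi\|$. The function
\[
\Phi(x)/x=\int_0^1\nu(a+xu)\,\nu(b+x(1-u))\dd u
\]
is decreasing, whence $\|\Phi\|\ge x\Phi(x)/2$ for $x\le1$. Thus
\begin{equation}\label{four}
\Phi(1-y)\le4\|\Phi\|,\qquad 0<y\le1/2.
\end{equation}
For $y\ge1/2$ we have instead $g_s(y)\le2\sup_xxM(x)<\infty$. Splitting the numerator at $1/2$, we see that \eqref{two} is bounded uniformly in $a$, $b$ and $s$. Finally, given $R_{n+1}$, the events $O_k$, $k>n$, are independent of $\F_{n-1}$ and $L_n$. Averaging over $R_{n+1}$ proves (c).
\end{proof}

Next we count the active gaps, using a standard second-moment argument for perpetual integrals.

\begin{theorem}\label{series}
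Let $w_n\ge0$ be eventually nonincreasing. If $\sum w_n(\Delta_n/t_n)^{1-\alpha}$ converges, then $\sum w_n\Pr\{O_n\}<\infty$. If it diverges, then $\sum w_np_n=\infty$ a.s.
\end{theorem}

\begin{proof}
We have $\alpha t_n^{\alpha-1}\Delta_n\le t_n^\alpha-t_{n-1}^\alpha\le t_n^{\alpha-1}\Delta_n$. Hence Theorem \ref{clock}(b) gives
\[
\Pr\{O_n\}\asymp\epsilon_n\E L_n\asymp(\Delta_n/t_n)^{1-\alpha},
\]
which proves the first claim. For the second, we may assume that $w_n$ is nonincreasing. Let $h=w_n\epsilon_n$ on $[t_{n-1},t_n)$, and let $I_T=\int_0^Th(V(s))\dd s$. Then $I_\infty=\sum w_n\epsilon_nL_n$ has infinite mean.

For $s<s'$ we have $h(V(s'))\le h(V(s')-V(s))$, so $\E I_T^2\le2(\E I_T)^2$. By the Paley--Zygmund inequality, $\Pr\{I_\infty=\infty\}\ge1/8$. This event is invariant under finite permutations of the increments of the path $V$ over unit intervals. It therefore has probability one by the Hewitt--Savage law. Now apply Theorem \ref{clock}(b) and the last assertion of (T2).
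\end{proof}

Some features of the queue appear in its scaling limits (for which see \cite{ac}), and these survive every schedule.

\begin{theorem}\label{always}
The following are recoverable on the whole parameter space: the order $\alpha$, the sign of $\lambda-\mu$, and the quantity equal to $\rho$ if $\lambda<\mu$, to $\lambda$ if $\lambda=\mu$, and to $v$ if $\lambda>\mu$.
\end{theorem}

\begin{proof}
By \eqref{S} we can choose observation times $1<\sigma_k<\tau_k$, not depending on $\vartheta$, such that $\sigma_k/\tau_k\to r\in(0,1)$ and $\sigma_{k+1}\ge e^{\tau_k}$. Define an exponent $\chi$ and a law $\mathcal Q$ on $\mathbb R^2$ as follows.
\begin{itemize}
\item If $\lambda<\mu$, then $\chi=0$ and $\mathcal Q(i,j)=e_\alpha\pi_i\one_{\{i=j\}}+(1-e_\alpha)\pi_i\pi_j$, where $e_\alpha=\Pr\{E(r)=E(1)\}$.
\item If $\lambda=\mu$, then $\chi=\alpha/2$ and $\mathcal Q$ is the law of $\sqrt{2\lambda}\,(|W(E(r))|,|W(E(1))|)$, with $W$ an independent Brownian motion.
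\item If $\lambda>\mu$, then $\chi=\alpha$ and $\mathcal Q$ is the law of $v\,(E(r),E(1))$.
\end{itemize}
We claim that the conditional law of $\tau_k^{-\chi}(N^\alpha(\sigma_k),N^\alpha(\tau_k))$, given the past at time $\tau_{k-1}$, converges a.s.\ to $\mathcal Q$.

The residual at time $\tau_{k-1}$ exceeds $y$ with conditional probability at most $(\tau_{k-1}/y)^\alpha$. So the clock increments from $\tau_{k-1}$ to $\sigma_k$ and to $\tau_k$ are conditionally distributed as $\tau_k^\alpha(E(r_k),E(r_k'))$, where $(r_k,r_k')\to(r,1)$ in probability. The clock is continuous, and on $\{E(r)=E(1)\}$ it is a.s.\ constant near $[r,1]$. Also $\E N^\alpha(t)\le i_0+Ct^\alpha$, so by the Borel--Cantelli lemma
\[
N^\alpha(\tau_{k-1})\le\tau_{k-1}^2\le(\log\tau_k)^2
\]
for all large $k$. For $\lambda<\mu$ the claim now follows from \eqref{gap}. For $\lambda\ge\mu$ it follows from Donsker's theorem or the law of large numbers for the reflected walk. Indeed, two queues driven by the same events differ by at most their initial difference.

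Apply (T1) to a countable convergence-determining family of bounded continuous functions. It shows that the empirical laws of the rescaled pairs converge a.s.\ to $\mathcal Q$. In particular, the empirical medians of $\log(1+N^\alpha(\tau_k))/\log\tau_k$ tend to $\chi$. Thus $\chi$, and then $\mathcal Q$, are recoverable.

If $\chi>0$, the queue is overloaded exactly when $\mathcal Q$ is carried by $\{y_1\le y_2\}$. In either case $\chi$ gives $\alpha$, and the scale of $\mathcal Q$ gives $v$ or $\lambda$. If $\chi=0$, then $\mathcal Q$ gives $\rho$ and $e_\alpha$. By \eqref{fp}, $e_\alpha$ is the Beta$(\alpha,1-\alpha)$ distribution function at $r$. These beta laws have strictly monotone likelihood ratios, so $e_\alpha$ is strictly decreasing in $\alpha$.
\end{proof}

This settles the critical case. In each of the other two regimes exactly one parameter remains.

\section{Parameter estimation and equivalence of laws for the overloaded queue}\label{s3}

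Let $\lambda>\mu$, and put
\begin{equation}\label{plus}
\Sigma_+(\alpha)=\sum_{n\ge1}t_n^{\alpha-1}\Delta_n^{1-2\alpha}.
\end{equation}
This is the series of Theorem \ref{series} with $w_n=\epsilon_n$. Since $v$ is recoverable, it suffices to estimate $\mu/\lambda$. We do so by counting small drops in the record.

\begin{theorem}\label{overest}
Let $\lambda>\mu$ and $\Sigma_+(\alpha)=\infty$. Then, almost surely,
\[
\lim_{\ell\to\infty}\frac{\#\{n\le\ell:X_n=X_{n-1}-2\}}{\#\{n\le\ell:X_n=X_{n-1}-1\}}=\frac\mu\lambda .
\]
\end{theorem}

\begin{proof}
From a state $i\ge k$, the classical queue reaches $i-k$ with probability $\rho^{-k}$. Each state is left forever at rate $\lambda(1-\rho^{-1})=v$. Hence $\int_0^\infty P_s(i,i-k)\dd s=\rho^{-k}/v$, and $P_s(i,i-k)\le e^{-\gamma s}$ by \eqref{gap}. Eventually $X_{n-1}\ge2$, and then \eqref{local} gives
\[
\Pr\{X_n=X_{n-1}-k\mid\F_{n-1}\}=p_n\epsilon_n\bigl(\kappa_n(0)\rho^{-k}/v+o(1)\bigr),\qquad k=1,2.
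\]
Here $\kappa_n(0)$ is bounded below, and $\sum p_n\epsilon_n=\infty$ a.s.\ by Theorem \ref{series}. The result follows from (T2).
\end{proof}

When the series converges, no other statistic can succeed.

\begin{theorem}\label{overeq}
Let $\lambda-\mu=\lambda'-\mu'>0$ and $\Sigma_+(\alpha)<\infty$. Then $\mathbb P_{(\alpha,\lambda,\mu)}$ and $\mathbb P_{(\alpha,\lambda',\mu')}$ are mutually absolutely continuous.
\end{theorem}

\begin{proof}
On $O_n$, let $Y_n=V(E(t_n)-)-V(E(t_{n-1}))$ be the distance between the first and last points of increase of the clock in the $n$-th gap. Off $O_n$, put $Y_n=0$. Let $Z_n=Y_n^\alpha$. Under the substitution $s=y^\alpha x$,
\begin{equation}\label{f}
g_s(y)\dd s=\frac{y^{\alpha-1}}{\Gamma(\alpha)}f(x)\dd x,\qquad f(x)=\Gamma(1+\alpha)xM(x).
\end{equation}
So, by \eqref{fp}, in an active gap $L_n/Z_n$ has density $f$, independently of the earlier clock and of $(Y_n,R_{n+1})$. The later clock depends on all these only through $R_{n+1}$. We may therefore write $L_n=Z_n\Lambda_n$, where the $\Lambda_n$ are i.i.d.\ with density $f$ and independent of $Z=(Z_n)$.

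We apply (T3) with $\zeta=Z$. Given $Z$, the record is a Markov chain with kernels $\Pi_{Z_n}$, where $\Pi_z=\E P_{z\Lambda_1}$. This kernel is the identity for $z=0$ and is strictly positive for $z>0$.

Let $S$ be the walk on $\mathbb Z$, started at $0$, that jumps up at rate $\lambda$ and down at rate $\mu$. Let $q_z$ be the law of $S(z\Lambda_1)$. Use primes for the second pair of rates, and put $d(z)=H^2(q_z,q_z')$. The queue started at $i$ agrees with $i+S$ unless it reaches $0$, which has probability $\rho^{-i}$. With $\rho_*=\min\{\rho,\rho'\}>1$, the triangle inequality gives
\begin{equation}\label{tri}
H^2\bigl(\Pi_z(i,\cdot),\Pi_z'(i,\cdot)\bigr)\le3d(z)+12\rho_*^{-i}.
\end{equation}

Theorem \ref{walk} in the Appendix shows that $d(z)\le C/z$ and $\int_0^\infty d(z)\dd z<\infty$. Under the conditioning in \eqref{two}, $Y_n/\Delta_n$ has density proportional to $y^{\alpha-1}\Phi(1-y)$. By \eqref{four}, this density is at most $4y^{\alpha-1}$ on $(0,1/2]$. So the density of $Z_n$ is at most $4\epsilon_n/\alpha$ on $(0,2^{-\alpha}/\epsilon_n]$. Beyond this interval $d\le C\epsilon_n$. Therefore
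\[
\E\bigl(d(Z_n)\one_{O_n}\bigr)\le C\epsilon_n\Pr\{O_n\},\qquad n\ge2,
\]
which is summable by Theorem \ref{series}.

By Theorem \ref{clock}(a), $\Pr\{0<L_n\le1\}\le C\epsilon_n\Pr\{O_n\}$ is summable too. Hence, almost surely, the clock is at least $k-O(1)$ at the start of the $k$-th active gap. Since $N(s)/s\to v>0$, we get $\sum\one_{O_n}\rho_*^{-X_{n-1}}<\infty$ a.s.

Thus \eqref{tri}, with $z=Z_n$ and $i=X_{n-1}$, is a.s.\ summable over the active gaps under both laws. By (T3), the two laws of $(Z,X)$ are equivalent, and so are their $X$-marginals.
\end{proof}

\section{Parameter estimation and equivalence of laws for the stable queue}\label{s4}

Let $\lambda<\mu$, and put
\begin{equation}\label{minus}
\Sigma_-(\alpha)=\sum_{n\ge1}t_n^{\alpha-1}\Delta_n^{1-3\alpha}\log(2+\Delta_n).
\end{equation}
This is the series of Theorem \ref{series} with $w_n=\epsilon_n^2\log(2+\Delta_n)$. By Theorem \ref{always} we may treat $\alpha$ and $\rho$ as known, and it remains to find $\mu$.

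Two difficulties are new. First, small drops are common in equilibrium, so we need a contrast whose equilibrium mean is zero. Second, the factor $\kappa_n(0)$ no longer cancels, and it depends on the unobserved age $a_n$. We control it by waiting until the record has repeated a rare value several times.

Fix an integer $K\ge1$, and let
\[
J_m=\Bigl\lfloor\frac{\log\epsilon_m}{2\log\rho}\Bigr\rfloor,\qquad \mathcal I_m=\{J_m+1,\dots,2J_m\}.
\]
Call $m\ge2$ \emph{regular} if $J_m\ge1$ and $\Delta_{m+K+1}\le2\Delta_m$. For regular $m$ we have $\rho^i\ge\epsilon_m$ for all $i\in\mathcal I_m$, and we set
\[
\xi_m=\rho^{-X_m}\,\one\{X_{m-1}=0,\ X_m=X_{m+1}=\dots=X_{m+K}\in\mathcal I_m\}.
\]
For other $m$ set $\xi_m=0$. In the next formula, and in the proof below, $n$ stands for $m+K+1$. With $\delta_n=X_{n-1}-X_n$, define
\begin{equation}\label{est}
\widehat\mu_{K,\ell}=\frac1{\Gamma(2-\alpha)}\,
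\frac{\sum_{m\le\ell}\epsilon_n^2\,\xi_m\one\{\delta_n\ne0\}}
{\sum_{m\le\ell}\epsilon_n\,\xi_m\bigl(\one\{\delta_n=1\}-\rho\one\{\delta_n=2\}\bigr)} .
\end{equation}

\begin{theorem}\label{stabest}
Let $\lambda<\mu$ and $\Sigma_-(\alpha)=\infty$. Almost surely, the denominator in \eqref{est} is eventually positive, and every limit point of $\widehat\mu_{K,\ell}$ as $\ell\to\infty$ lies in $[\mu,(1+2/K)^2\mu]$. In particular,
\[
\mu=\lim_{K\to\infty}\liminf_{\ell\to\infty}\widehat\mu_{K,\ell}\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Constants may depend on $K$. We note a bound to be used twice. By \eqref{gap} and Theorem \ref{clock}(a), if $m$ is regular, $l>m$ and $X_{l-1}=i\in\mathcal I_m$, then
\begin{equation}\label{near}
\Pr\{O_l,\ \delta_l\in\{0,1,2\}\mid\F_{l-1}\}\le Cp_l(\rho^i+\epsilon_l)\le Cp_l\rho^i .
\end{equation}

\emph{Step 1: there are enough opportunities.} Let $c_m=\epsilon_m^2J_mp_m$ for regular $m$, and $c_m=0$ otherwise. We show that
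\[
B_\ell=\sum_{m\le\ell}c_m\one\{X_{m-1}=0\}\longrightarrow\infty\qquad\text{a.s.}
\]
Within a residue class modulo $K+1$, the gap at least doubles from one large irregular index to the next. Hence $\sum w_m$ over irregular $m$ is finite. As $\epsilon_m^2J_m\asymp w_m$ for large $m$, Theorem \ref{series} gives $\sum c_m=\infty$ a.s.

The $c_m$ depend only on the clock, which we now fix. For every event $G$ determined by $N$,
\[
\Pr\{G,\ N(s)=0\}\longrightarrow\pi_0\Pr\{G\},\qquad s\to\infty .
\]
This follows from the Markov property if $G$ has a finite horizon, and by approximation in general. If $G=\{B_\infty\le x\}$ had positive probability, we would get the contradiction
\[
x\ge\E(B_\infty\one_G)=\sum_mc_m\Pr\{G,\ N(E(t_{m-1}))=0\}=\infty .
\]

\emph{Step 2: a repeated rare value indicates a frozen clock.} Let $G_m$ be the event that none of the gaps $m+1,\dots,m+K$ is active, and put
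\[
A_\ell=\sum_{m\le\ell}\epsilon_n^2\xi_mp_n,\qquad A_\ell^{\circ}=\sum_{m\le\ell}\epsilon_n^2\xi_mp_n\one_{G_m^c}.
\]
We show that $A_\ell\to\infty$ and $A_\ell^\circ=o(A_\ell)$ a.s. Let $m$ be large and regular, and work on $\{X_{m-1}=0\}$. Since $\xi_m\one_{G_m}$ is $\F_{n-1}$-measurable, \eqref{rev} gives
\begin{equation}\label{low}
\E(\xi_mp_n\one_{G_m}\mid\F_{m-1})=\sum_{i\in\mathcal I_m}\E\bigl(P_{L_m}(i,0)\one_{G_m\cap O_n}\mid\F_{m-1}\bigr).
\end{equation}
On $\{\epsilon_mL_m\ge1\}$, inequality \eqref{gap} yields
\[
P_{L_m}(i,0)\ge\pi_0-\epsilon_m^{-1/2}e^{-\gamma/\epsilon_m}\ge\pi_0/2 .
\]
The density of $R_m$ is decreasing, so $R_m\le\Delta_m/2$ with conditional probability at least $p_m/2$. The event $G_m\cap O_n$ says that $R_{m+1}/\Delta_m$ falls in a certain interval. That interval has length at least $1$ and lies in $(0,2K+2)$. Hence, by \eqref{fp} and scaling,
\[
\Pr\{\epsilon_mL_m\ge1,\ G_m,\ O_n\mid\F_{m-1}\}\ge\frac{p_m}2\,\nu(2K+3)\int_1^\infty\!\!\int_0^{1/2}g_s(y)\dd y\dd s=cp_m .
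\]
So \eqref{low} is at least $cJ_mp_m$.

On the other hand, $\Pr\{X_m=i\mid\F_{m-1}\}\le p_m\rho^i$ for $i\in\mathcal I_m$, by \eqref{rev}. If $\xi_m\ne0$ and $G_m$ fails, then some gap $l\in\{m+1,\dots,m+K\}$ is active and has $\delta_l=0$. By \eqref{near},
\[
\E(\xi_mp_n\one_{G_m^c}\mid\F_{m-1})\le Cp_m\sum_{i\in\mathcal I_m}\rho^i\le Cp_m\rho^{J_m}.
\]
The summands of $A_\ell$ are bounded by $1$ and are $\F_{m+K}$-measurable. Also $\epsilon_m/2\le\epsilon_n\le\epsilon_m$ for regular $m$. Thus (T2) and Step 1 give $\liminf A_\ell/B_\ell>0$ and $A_\ell^\circ=o(B_\ell)$, as required.

\emph{Step 3: the two sums in \eqref{est}.} Suppose that $\xi_m\ne0$, and write $i=X_{n-1}\in\mathcal I_m$. By \eqref{near}, $\Pr\{\delta_n\ne0\mid\F_{n-1}\}=p_n(1+o(1))$. So the upper sum is $(1+o(1))A_\ell$, by (T2).

For the lower sum, put $u_i(s)=P_s(i,i-1)-\rho P_s(i,i-2)$. Since $\pi_{i-1}=\rho\pi_{i-2}$, inequality \eqref{gap} gives $|u_i(s)|\le Ce^{-\gamma s}$ uniformly in $i$. Summing the forward equations, we find
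\[
\mu u_i(s)=\frac{\mathrm d}{\mathrm ds}\sum_{j\le i-2}P_s(i,j),\qquad\text{and so}\qquad\int_0^\infty u_i(s)\dd s=\frac{1-\rho^{i-1}}\mu .
\]
By \eqref{local}, the $m$-th term of the lower sum has conditional mean
\[
\mu^{-1}\epsilon_n^2\xi_mp_n\bigl(\kappa_n(0)+o(1)\bigr)
\]
given $\F_{n-1}$. By \eqref{near}, its conditional second moment is at most $C\epsilon_n^2\xi_m^2p_n\rho^i=C\epsilon_n^2\xi_mp_n$. Hence, by (T1), the lower sum equals
\[
\mu^{-1}\sum_{m\le\ell}\epsilon_n^2\xi_mp_n\kappa_n(0)+o(A_\ell).
\]
On $G_m$ we have $a_n\ge K\Delta_m\ge K\Delta_n/2$. Theorem \ref{clock}(a) then places $\Gamma(2-\alpha)\kappa_n(0)$ in $[(1+2/K)^{-2},1]$. By Step 2, the terms on $G_m^c$ contribute $o(A_\ell)$. Taking the ratio of the two sums completes the proof.
\end{proof}

For the converse, a direct comparison of two service rates is awkward, because the conditional law of the hidden clock depends on the rate. We compare each of them with an infinitely fast queue. Let $\mathbb P^*_{\alpha,\rho}$ be the law of the following record. It starts at $i_0$, keeps its value across each inactive gap, and takes an independent value with law $\pi$ after each active gap.

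\begin{theorem}\label{stabeq}
Let $\lambda<\mu$ and $\Sigma_-(\alpha)<\infty$. Then $\mathbb P_{(\alpha,\lambda,\mu)}$ and $\mathbb P^*_{\alpha,\rho}$ are mutually absolutely continuous. Consequently, all stable queues with the same $\alpha$ and $\rho$ give equivalent laws.
\end{theorem}

\begin{proof}
We apply (T3) with $\zeta=(\one_{O_k})_{k\ge1}$. Off $O_n$, both conditional laws of $X_n$ are the point mass at $X_{n-1}$. On $O_n$, both have full support, and that of the infinitely fast queue is $\pi$. For $n\ge2$, Theorem \ref{clock}(c) shows that the other is
\[
q_n=\int_0^\infty P_s(i,\cdot)\,\phi_n(s)\dd s,\qquad i=X_{n-1},
\]
where $\phi_n\le C\epsilon_n$ is a random probability density. Minkowski's inequality and \eqref{gap} give
\[
H^2(q_n,\pi)\le\sum_j\frac{(q_n(j)-\pi_j)^2}{\pi_j}\le C\epsilon_n^2\rho^{-i}.
\]
The Cauchy--Schwarz inequality and \eqref{gap} give a second bound,
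\[
H^2(q_n,\pi)\le\sum_j|q_n(j)-\pi_j|\le C\epsilon_n\int_0^\infty\min\{1,\rho^{-i/2}e^{-\gamma s}\}\dd s\le C\epsilon_n(1+i).
\]
Under both laws $\Pr\{X_{n-1}=i\mid\zeta\}\le\rho^{i-i_0}$; for the true queue this is \eqref{rev}. Thus, under either law,
\begin{equation}\label{levels}
\E\bigl(H^2(q_n,\pi)\one_{O_n}\bigr)\le C\Pr\{O_n\}\Bigl(\sum_{i:\rho^i\ge\epsilon_n}\epsilon_n^2+\sum_{i:\rho^i<\epsilon_n}\epsilon_n(1+i)\rho^i\Bigr)\le Cw_n\Pr\{O_n\}.
\end{equation}
This is summable by Theorem \ref{series}, so (T3) applies in both directions.
\end{proof}

\begin{remark}
The logarithm in \eqref{minus} comes from the unbounded waiting room. In \eqref{levels}, every level $i$ with $\rho^i\ge\epsilon_n$ contributes the same amount, since a rarely visited level is correspondingly more informative. The weights $\rho^{-X_m}$ in \eqref{est} collect these contributions.
\end{remark}

\section{Application}\label{s5}

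We first combine the preceding results.

\begin{theorem}\label{main}
Assume \eqref{S}, and let $\vartheta=(\alpha,\lambda,\mu)$ and $\vartheta'=(\alpha',\lambda',\mu')$ be distinct points of $(0,1)\times(0,\infty)^2$. The laws $\mathbb P_\vartheta$ and $\mathbb P_{\vartheta'}$ are equivalent in the following two cases:
\begin{itemize}
\item[(i)] $\alpha=\alpha'$, $\lambda/\mu=\lambda'/\mu'<1$ and $\Sigma_-(\alpha)<\infty$;
\item[(ii)] $\alpha=\alpha'$, $\lambda-\mu=\lambda'-\mu'>0$ and $\Sigma_+(\alpha)<\infty$.
\end{itemize}
In every other case they are mutually singular. The whole parameter $\vartheta$ is recoverable on the set
\begin{equation}\label{good}
\{\lambda<\mu,\ \Sigma_-(\alpha)=\infty\}\ \cup\ \{\lambda=\mu\}\ \cup\ \{\lambda>\mu,\ \Sigma_+(\alpha)=\infty\}.
\end{equation}
In cases (i) and (ii), no sequence of estimators of $\lambda$, or of $\mu$, is consistent in probability at both $\vartheta$ and $\vartheta'$.
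\end{theorem}

\begin{proof}
The equivalences are Theorems \ref{stabeq} and \ref{overeq}. On the set \eqref{good}, first apply Theorem \ref{always}. Then use Theorem \ref{overest}, or insert the recovered $\alpha$ and $\rho$ into \eqref{est} and use Theorem \ref{stabest}. This recovers $\vartheta$.

If neither (i) nor (ii) holds, then either $\vartheta$ and $\vartheta'$ differ in a quantity of Theorem \ref{always}, or both lie in \eqref{good}. In both situations a measurable function of $X$ separates the two laws. The last claim holds because convergence in probability is preserved under an equivalent change of measure.
\end{proof}

Now suppose that, in addition to \eqref{S}, $\Delta_n\asymp t_n^{\theta}(\log t_n)^{\eta}$ with $0<\theta<1$. Since $t_{n+1}/t_n$ is bounded, $\Sigma_-$ and $\Sigma_+$ converge or diverge with
\[
\int^\infty t^{\alpha-1-3\alpha\theta}(\log t)^{1-3\alpha\eta}\dd t
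\qquad\text{and}\qquad
\int^\infty t^{\alpha-1-2\alpha\theta}(\log t)^{-2\alpha\eta}\dd t ,
\]
respectively. The rates are therefore recoverable exactly under the following conditions.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c||c|c}
Regime & $\Delta_n\asymp t_n^\theta(\log t_n)^\eta$ & $t_n=n^\beta$, $\beta>1$\\ \hline\hline
$\lambda<\mu$ & $\theta<1/3$, or $\theta=1/3$ and $\eta\le2/(3\alpha)$ & $\beta\le3/2$\\
$\lambda=\mu$ & always & always\\
$\lambda>\mu$ & $\theta<1/2$, or $\theta=1/2$ and $\eta\le1/(2\alpha)$ & $\beta\le2$
\end{tabular}
\end{center}

\begin{remark}
An equally spaced schedule with step $\Delta$ contains the schedule with gaps $\lceil n^{1/3}\rceil\Delta$, for which $\theta=1/4$. So all three parameters are recoverable from an infinite equally spaced record, in every regime and for every step. Our results concern infinite records and do not give finite-sample error bounds.
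\end{remark}

\begin{remark}
The classical queue ($\alpha=1$) behaves differently in both regimes. If $\lambda<\mu$, then \eqref{gap} gives $H^2(P_{\Delta_n}(i,\cdot),\pi)\le C\rho^{-i/2}e^{-\gamma\Delta_n}$. By \eqref{rev} and (T3), the law of $(X_n)_{n\ge1}$ is equivalent to that of an i.i.d.\ geometric sequence whenever $\Delta_n/\log n\to\infty$.

If $\lambda>\mu$, then $X_n/t_n\to v$, and the increments of the record eventually coincide with those of the free walk. By Kolmogorov's strong law, the averages of $(X_n-X_{n-1}-v\Delta_n)^2/\Delta_n$ tend to $\lambda+\mu$ for every schedule satisfying \eqref{S}. Thus the fractional clock permits much sparser observation of a stable queue, but demands denser observation of an overloaded one.
\end{remark}

\section{Appendix}

The M-Wright function is positive on $[0,\infty)$, because $M(0)=1/\Gamma(1-\alpha)$ and the one-sided stable density is positive. It satisfies $-\log M(x)=O(x^{1/(1-\alpha)})$ as $x\to\infty$, and has the Hankel representation
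\[
M(x)=\frac1{2\pi\mathrm i}\int_{\mathrm{Ha}}e^{\sigma-x\sigma^\alpha}\sigma^{\alpha-1}\dd\sigma;
\]
see \cite{mmp}. Fix $\varphi$ with $\pi/2<\varphi<\min\{\pi,\pi/(2\alpha)\}$. Take as contour the rays $\arg\sigma=\pm\varphi$, $|\sigma|\ge1$, joined by the unit arc through $1$. On it $\Re\sigma^\alpha\ge\cos(\alpha\varphi)>0$. Hence $M$ and each of its derivatives are $O(e^{-cx})$ on $[0,\infty)$. The same then holds for the density $f$ in \eqref{f}.

We now prove the estimate used in Theorem \ref{overeq}, keeping the notation of that proof.

\begin{theorem}\label{walk}
If $\lambda-\mu=\lambda'-\mu'=v>0$, then $d(z)=H^2(q_z,q_z')$ satisfies $d(z)\le C/z$ and $\int_0^\infty d(z)\dd z<\infty$.
\end{theorem}

\begin{proof}
As $d\le2$, we may assume that $z\ge1$. We have
\[
q_z(j)=\frac1z\int_0^\infty f(s/z)\Pr\{S(s)=j\}\dd s,\qquad \Pr\{S(s)\le0\}\le\E\rho^{-S(s)/2}=e^{-\gamma s}.
\]
Since $f(x)\le Cx$, it follows that $\sum_{j\le0}q_z(j)\le Cz^{-2}$.

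The walk spends mean time $1/v$ at the origin. So, by the strong Markov property, for $j\ge1$ the function $s\mapsto v\Pr\{S(s)=j\}$ is the density of a sum $T_j$ of $j+1$ independent variables. One of them has density $v\Pr\{S(s)=0\}$. The other $j$ are first-passage times from $0$ to $1$, each with mean $1/v$. All have exponential tails, by the bound above. Consequently
\[
|\E T_j-j/v|\le C,\qquad \E(T_j-j/v)^2\le Cj,\qquad \Pr\{T_j\le j/(2v)\}\le e^{-cj}.
\]
Put $x=j/(vz)$, and note that $j\ge vx$. We expand $vzq_z(j)=\E f(T_j/z)$ to second order about $x$, treating the event $\{T_j\le j/(2v)\}$ separately. This gives
\[
|vzq_z(j)-f(x)|\le\frac Cz|f'(x)|+\frac{Cj}{z^2}\sup_{y\ge x/2}|f''(y)|+\frac{Cj^2}{z^2}e^{-cj}\le\frac Cz\,e^{-c'x}
\]
for some $c'>0$. The same estimates hold for $q_z'$, with the same approximation $f(x)/(vz)$. Using $(\sqrt A-\sqrt B)^2\le\min\{|A-B|,(A-B)^2/B\}$ with $B=f(x)/(vz)$, we obtain
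\[
d(z)\le\frac C{z^2}+\frac C{z^2}\sum_{j\ge1}e^{-cx}\min\Bigl\{1,\frac1{zf(x)}\Bigr\},\qquad x=\frac j{vz}.
\]
The sum is at most $Cz$, which proves the first claim.

For the second, integrate term by term and change variable from $z$ to $x$. We have $z^{-2}|\mathrm dz|=v\dd x/j$ and $zf(x)=\Gamma(1+\alpha)jM(x)/v$. Therefore
\[
\int_1^\infty d(z)\dd z\le C+C\int_0^\infty e^{-cx}\sum_{j\ge1}\frac1j\min\Bigl\{1,\frac1{jM(x)}\Bigr\}\dd x
\le C+C\int_0^\infty e^{-cx}\log\Bigl(2+\frac1{M(x)}\Bigr)\dd x .
\]
The last integral is finite, because $M$ is continuous and positive and $-\log M$ grows at most polynomially.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ant} A.~Asanjarani, Y.~Nazarathy and P.~Taylor. A survey of parameter and state estimation in queues. \emph{Queueing Syst.} 97 (2021), 39--80.
\bibitem{ac} G.~Ascione and L.~Caputo. Scaling limits for some Mittag-Leffler queues. arXiv:2602.16521 (2026).
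\bibitem{alp} G.~Ascione, N.~Leonenko and E.~Pirozzi. Fractional Erlang queues. arXiv:1812.10773 (2018).
\bibitem{bertoin} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.
\bibitem{bgs} J.~Butt, N.~Georgiou and E.~Scalas. Queuing models with Mittag-Leffler inter-event times. arXiv:2211.13127 (2022).
\bibitem{cpp} D.~O.~Cahoy, F.~Polito and V.~Phoha. Transient behavior of fractional queues and related processes. arXiv:1303.6695 (2013).
\bibitem{duval} C.~Duval. When is it no longer possible to estimate a compound Poisson process? \emph{Electron. J. Stat.} 8 (2014), 274--301.
\bibitem{dh} C.~Duval and M.~Hoffmann. Statistical inference across time scales. \emph{Electron. J. Stat.} 5 (2011), 2004--2030.
\bibitem{hk} M.~Harris and M.~Keane. Random coin tossing. \emph{Probab. Theory Related Fields} 109 (1997), 27--37.
\bibitem{km} S.~Karlin and J.~McGregor. Many server queueing processes with Poisson input and exponential service times. \emph{Pacific J. Math.} 8 (1958), 87--118.
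\bibitem{kk} P.~Kerger and K.~Kobayashi. Parameter estimation for one-sided heavy-tailed distributions. arXiv:2005.03662 (2020).
\bibitem{lpp} D.~A.~Levin, R.~Pemantle and Y.~Peres. A phase transition in random coin tossing. \emph{Ann. Probab.} 29 (2001), 1637--1669.
\bibitem{mmp} F.~Mainardi, A.~Mura and G.~Pagnini. The M-Wright function in time-fractional diffusion processes: a tutorial survey. \emph{Int. J. Differ. Equ.} (2010), Article 104505.
\bibitem{neveu} J.~Neveu. \emph{Discrete-Parameter Martingales}. North-Holland, 1975.
\bibitem{shiryaev} A.~N.~Shiryaev. \emph{Probability}, 2nd edition. Springer, 1996.
\bibitem{sr} M.~de Oliveira Souza and P.~M.~Rodriguez. On a fractional queueing model with catastrophes. arXiv:2012.09317 (2020).
\end{thebibliography}

\end{document}
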